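# A FOUR-THIRDS LAW FOR THE LOCAL MINIMA OF ONE-DIMENSIONAL SYMMETRIC SNE ON MANY EQUIDISTANT CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Séjourné, Couillet and Comon observed that symmetric SNE may send distinct clusters to the same point. This article counts the points that remain. We keep their model: $k$ equidistant clusters of identical vectors (at least two per cluster), each represented by one point of a line. Affinities are matrix-normalized, or row-normalized when the clusters have equal sizes. With $n$ vectors in all, write $1/(\lambda n^2)$ for the affinity between vectors of different clusters.

We prove that every critical point occupies $O(\lambda)$ distinct positions, whatever $k$. Suppose moreover that $\lambda$ is large and that no cluster holds more than a fraction $\exp(-K\lambda^{1/3})$ of the data, for an absolute constant $K$. Then *every local minimum* has width of order $R=\sqrt\lambda$ and occupies $\Theta(R^{4/3})$ positions. For equal sizes, all but countably many large $\lambda$, and $k$ large enough, the local minima realize $k^{\Theta(\lambda^{2/3})}$ different occupation patterns, and some are not global.

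***Index Terms***— dimensionality reduction, non-convex optimization, crowding, total positivity, scaling law

## 1. INTRODUCTION

Stochastic neighbor embedding [2, 3] draws a dataset by minimizing a non-convex cost. Séjourné, Couillet and Comon [1] studied its symmetric version (SSNE) on three equidistant clusters mapped to a line. They found that matrix normalization has critical points which merge clusters, and that row normalization avoids these in an unbalanced example. They also asked how many solutions the problem has, and whether gradient descent must reach a global one. A natural question follows: given many equidistant clusters, how many distinct points can a solution show?

The guarantees of [4, 5] give conditions under which t-SNE keeps clusters apart. In the other direction, [6] shows that its optimum collapses on equidistant points, and [7] constructs many critical points from symmetries. For interaction energies on the line, stationary states of analytic potentials are discrete [8], and [9] bounds the number of atoms of global minimizers for mildly repulsive potentials. We know of no earlier estimate of the order of this number for SSNE.

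The closest quantitative results come from information theory. Abbott and Machta [10] argued heuristically that the optimal input of a Gaussian channel with amplitude constraint $A$ has order $A^{4/3}$ atoms. An $O(A^2)$ bound was obtained by counting complex zeros [11], an idea we reuse for Theorem 1. A lower bound of order $A^{4/3}$ was recently proved in [12], and the large-$A$ asymptotics are the subject of [13, 14].

Those works concern the unique optimizer of a convex problem with free weights. Its potential takes one value on all atoms and obeys an inequality everywhere else. At a local minimum of SSNE the weights are frozen, and neither property is available. We show that a sign condition on the second derivative at the atoms is enough to force the exponent $4/3$.

Our results hold for the model of Section 2, where $\lambda$ measures the separation of the clusters:

- every critical point has $O(\lambda)$ positions, so neither normalization can separate $k$ equal clusters unless $\lambda$ is at least of order $k$ (Theorem 1);
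- for large $\lambda$ and clusters of relative size at most $\exp(-K\lambda^{1/3})$, every local minimum has $\Theta(\lambda^{2/3})$ positions (Theorem 2);
- for equal sizes, all but countably many large $\lambda$, and large $k$, the local minima have $k^{\Theta(\lambda^{2/3})}$ occupation patterns, and some are not global (Theorem 3).

Section 2 sets up the problem. Section 3 states and proves the results.

## 2. PROBLEM FORMULATION

### 2.1. The SSNE algorithm

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$ and $F_{ij}=f(\|\boldsymbol x_i-\boldsymbol x_j\|^2/p)$, with $f$ positive and non-increasing. For $i\ne j$, matrix normalization (MN) and row normalization with symmetrization (RMNS) are

$$P^{\rm MN}_{ij}=\frac{F_{ij}}{\sum_{l\ne l'}F_{ll'}},\qquad P^{\rm RMNS}_{ij}=\frac1{2n}\Big(\frac{F_{ij}}{\sum_{l\ne i}F_{il}}+\frac{F_{ij}}{\sum_{l\ne j}F_{lj}}\Big).$$

Put $G(x)=e^{-x^2/2}$. For $y_1,\dots,y_n\in\mathbb R$, let $Q_{ij}=G(y_i-y_j)/\sum_{l\ne l'}G(y_l-y_{l'})$. SSNE minimizes $\mathcal C=\mathrm{KL}(P\|Q)$.

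### 2.2. The equidistant setting

Cluster $a\in\{1,\dots,k\}$ consists of $n_a\ge2$ copies of $me_a$, where $e_a$ is the $a$-th canonical vector of $\mathbb R^p$. Its weight is $w_a=n_a/n$. As in [1], identical inputs share one representation, so $\mathcal C$ is a function of $\tilde Y=(\tilde y_1,\dots,\tilde y_k)$. Critical points and local minima always refer to this function.

We use MN. **When the sizes are equal, RMNS gives the same matrix, so all our statements cover it too.** The affinity between different clusters is $1/(\lambda n^2)$, where

$$\lambda=1-\frac1n+(\Lambda-1)\sum_a\frac{n_a(n_a-1)}{n^2}\ \ge\ \frac12,\qquad \Lambda=\frac{f(0)}{f(2m^2/p)}.$$

Let $\mu=\sum_aw_a\delta_{\tilde y_a}$, translated to have mean zero. Put $V=\int x^2d\mu$ and $Z=\iint G(x-y)\,d\mu\,d\mu$. Pairs inside a cluster are at distance zero, so

$$\mathcal C=\frac V\lambda+\log\Big(Z-\frac1n\Big)+\text{const}.$$

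Differentiating gives

$$\frac{\partial\mathcal C}{\partial\tilde y_a}=\frac{2w_a}{\lambda\tau}\,u(\tilde y_a),\qquad u(x)=\tau x+(G'*\mu)(x),\qquad \tau=\frac{Z-1/n}{\lambda}.\tag{1}$$

Since $Z\ge\sum_aw_a^2\ge2/n$, we have $\lambda\tau\le Z\le2\lambda\tau$.

More generally, call a centered, finitely supported probability measure $\mu$ *critical* if $u$ vanishes on its support for some $\tau$ with $\lambda\tau\le Z\le2\lambda\tau$. We write $N$ for its number of atoms, $y_-$ and $y_+$ for the extreme atoms, and $R=\sqrt\lambda$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.3. Classical tools

**(T1)** For strictly increasing $(a_i)$ and $(b_j)$, $\det[G(a_i-b_j)]>0$. A nonzero sum $\sum_j p_j(x)e^{a_jx}$, with real polynomials $p_j$ and $\sum_j(1+\deg p_j)=r$, has at most $r-1$ real zeros counted with multiplicity [15].

**(T2)** The Fock norm $\|H\|_{\mathcal F}^2=\pi^{-1}\int_{\mathbb C}|H|^2e^{-|z|^2}$ of an entire function satisfies $|H(z)|\le\|H\|_{\mathcal F}e^{|z|^2/2}$ and $\|H'\|_{\mathcal F}\le\|zH\|_{\mathcal F}$ [16]. The reproducing kernel Hilbert space $\mathcal H$ of $G(x-y)$ consists of the functions $\psi=e^{-z^2/2}H$ with $H$ real on $\mathbb R$ and $\|\psi\|_{\mathcal H}=\|H\|_{\mathcal F}<\infty$. Thus

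$$\|\psi\|_{\mathcal H}^2=\pi^{-1}\int_{\mathbb C}|\psi|^2e^{-2(\operatorname{Im}z)^2},\qquad|\psi(z)|\le\|\psi\|_{\mathcal H}\,e^{(\operatorname{Im}z)^2}.$$

Also $|\psi'(x)|\le\|\psi\|_{\mathcal H}$ for real $x$, because $-G''(0)=1$.

**(T3)** (Gaussian Poincaré inequality.) If $\int he^{-\kappa x^2}=0$, then $\int h^2e^{-\kappa x^2}\le(2\kappa)^{-1}\int h'^2e^{-\kappa x^2}$.

## 3. MAIN RESULTS

### 3.1. Critical points

**Theorem 1** (All critical points)**.** *For every $k$ and all sizes $n_a\ge2$, a critical point of $\mathcal C$ takes at most $C\lambda$ distinct values. They lie within $C\sqrt\lambda$ of their weighted mean.*

*Proof.* We prove this for any critical measure. Symmetrize $\int xu\,d\mu=0$ and use $x^2G=G+G''$ to get

$$2\tau V=Z+\iint G''(x-y)\,d\mu\,d\mu=Z-\tau+\int u'\,d\mu.\tag{2}$$

The kernel $-G''$ is positive definite, so $V\le Z/(2\tau)\le\lambda$. Hence at least half of the mass lies in $CR$ unit intervals. By Cauchy–Schwarz $Z\ge c/R$, and so $\tau\ge cR^{-3}$.

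For $t\ge0$, define

$$T(t)=\mu((t,\infty)),\qquad\rho(t)=\int e^{-|x-t|}d\mu(x),\qquad I(t)=\int_t^\infty\rho.$$

Integrate $u=0$ over the atoms beyond $t$. Interactions among these atoms cancel. Since $sG(s)\le Ce^{-s}$ for $s\ge0$,

$$\tau tT(t)\le\tau\int_{x>t}x\,d\mu=\iint_{x>t\ge y}(x-y)G(x-y)\,d\mu\,d\mu\le C\rho(t)\min\{\rho(t),T(t)\}.\tag{3}$$

For $0<t<y_+$ we have $T(t)>0$, so (3) gives $\rho\ge c\tau t$ and $T\le C\rho^2/(\tau t)$. Therefore

$$I\le2T+\rho\le C\rho^2/(\tau t).$$

As $I'=-\rho$, this says $-(\sqrt I)'\ge c\sqrt{\tau t}$. Integrating from $t$ to $y_+$ gives

$$I(t)\ge c\tau\,(y_+^{3/2}-t^{3/2})^2,\qquad\rho(t)\ge c\tau\sqrt t\,(y_+^{3/2}-t^{3/2}).\tag{4}$$

Since $I\le2$, we obtain $\tau y_+^3\le C$ and hence $y_+\le CR$. The same argument applies to $y_-$.

The function $u$ is entire, with

$$|u(z)|\le C(1+|z|)\,e^{(\operatorname{Im}z)^2/2}.\tag{5}$$

For a large constant $C_1$, the support lies in $[-C_1R/2,C_1R/2]$ and $u(C_1R)\ge cR^{-2}$. Apply Jensen's formula on the disc of center $C_1R$ and radius $4C_1R$. It shows that $u$ has at most $CR^2$ zeros within $2C_1R$ of the center, and these include all atoms. □

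For equal sizes, $\lambda\le1+\Lambda/k$. Separating a large number $k$ of equal clusters therefore requires $\Lambda\ge ck^2$ under either normalization. For $f(t)=e^{-t/2}$ this means $m^2\ge p(2\log k-C)$, far beyond the scaling $m=O(1)$ of [1].

### 3.2. Local minima

Criticality gives no lower bound on $N$, since the constant embedding is always critical. For local minima the order of $N$ is determined.

**Theorem 2** (Four-thirds law)**.** *There are absolute constants $\lambda_0$ and $K$ with the following property. If $\lambda\ge\lambda_0$ and $\max_aw_a\le\exp(-K\lambda^{1/3})$, then every local minimum of $\mathcal C$ satisfies*

$$c\sqrt\lambda\le y_+-y_-\le C\sqrt\lambda,\qquad c\lambda^{2/3}\le N\le C\lambda^{2/3}.\tag{6}$$

*The same holds at every critical point with positive semidefinite Hessian.*

Call an atom $x$ of a critical measure *stable* if $u'(x)\ge0$. This is the splitting condition of [8]. Let $\vartheta$ be the total mass of the atoms that are not stable.

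**Proposition 1.** *There is an absolute constant $K_0\ge1$ such that (6) holds for every critical measure with $\lambda\ge\lambda_0$ and $\vartheta\le\exp(-K_0R^{2/3})$.*

*Proof of Theorem 2 from Proposition 1.* Suppose clusters $a\ne b$ share the position $x$. Move them to $x+t/w_a$ and $x-t/w_b$. The first-order change of $\mu$ vanishes, and $\mathcal C$ changes by

$$\frac{t^2}{\lambda\tau}\Big(\frac1{w_a}+\frac1{w_b}\Big)u'(x)+O(t^3).$$

So $x$ is stable, and each unstable atom carries a single cluster. Theorem 1 then gives $\vartheta\le C\lambda\max_aw_a$. Take $K=2K_0$ and $\lambda_0$ large. □

Until the end of Section 3.4, $\mu$ is critical, $R$ is large and $\vartheta\le\exp(-R^{2/3})$. The *depth* of $t\in[y_-,y_+]$ is $D(t)=\min(t-y_-,\,y_+-t)$.

**Lemma 1** (Local mass)**.** *The numbers $y_+$ and $-y_-$ are of order $R$, and $\tau$ is of order $R^{-3}$. Moreover $\rho(t)\ge cD(t)/R^2$ on $[y_-,y_+]$.*

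*Proof.* We have $u'\ge-1$ and $\vartheta\le\tau$, so (2) gives $V\ge(\lambda-2)/2$. Integrating $(x-y_-)(y_+-x)\ge0$ gives $V\le|y_-|y_+$. By Theorem 1, both endpoints are then of order $R$. Now $\tau y_+^3\le C$ gives the upper bound on $\tau$.

On $[y_+/2,y_+]$ the bound on $\rho$ follows from (4). Next, (4) gives

$$c\le I(3y_+/4)\le2T(y_+/2)+e^{-y_+/4},$$

so $T(y_+/2)\ge c$. For $0\le t\le y_+/2$, (3) yields $C\rho(t)^2\ge\tau\int_{x>y_+/2}x\,d\mu\ge cR^{-2}$. Negative $t$ is symmetric. □

### 3.3. The lower bound

The idea is that stability makes $\mu$ exponentially close to a parabolic density at low frequencies. Such a measure cannot have long gaps.

**Lemma 2** (Gaps)**.** *If $D=D(t)\ge R^{1/3}$, there is a stable atom within $CD^{-1/3}$ of $t$.*

*Proof.* Move the origin to $t$, so that $u(x)=\tau(x+t)+G'*\mu$. Let $q$ be a quadratic polynomial with $q'(x)=-\tau(x+t)/\sqrt{2\pi}$. Its value $q_0=q(0)$ is chosen in Step 2. With $\nu=\mu-q\,dx$, we have $u=G*\nu'$.

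Put $\varepsilon=D^{-4/3}$ and $\varphi(x)=e^{-\varepsilon x^2}$. Write $\mathfrak e$ for any quantity of size at most $R^Ce^{-cD^{2/3}}$. Since $R^{1/3}\le D\le CR$, such a quantity is at most $e^{-cD^{2/3}}$ with a smaller $c$. The mass $\vartheta$ is one of them.

*Step 1: a localized norm.* For a real tempered distribution $\alpha$, let $\tilde\alpha(s,\omega)=\langle\alpha,e^{i\omega x-(x-s)^2/2}\rangle$. Define

$$\|\alpha\|^2=\frac1\pi\iint e^{-\varepsilon s^2-(1-\varepsilon)\omega^2}|\tilde\alpha|^2\,ds\,d\omega,\qquad E(\alpha,\beta)=\langle\alpha,\varphi\,(G*\beta)\rangle.$$

Integrating first in $\omega$ and then in $s$ shows that

$$\varphi(x)G(x-y)=\frac1\pi\iint e^{-\varepsilon s^2-(1-\varepsilon)\omega^2+2i\varepsilon s\omega}\,e^{i\omega(x-y)-(x-s)^2/2-(y-s)^2/2}\,ds\,d\omega.$$

Hence

$$E(\alpha,\beta)=\frac1\pi\iint e^{-\varepsilon s^2-(1-\varepsilon)\omega^2}e^{2i\varepsilon s\omega}\,\tilde\alpha\,\overline{\tilde\beta}\,ds\,d\omega,\qquad|E(\alpha,\beta)|\le\|\alpha\|\|\beta\|.\tag{7}$$

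The norm has two other forms. First, with $z=s+i\omega$,

$$\|\alpha\|=\|H_\alpha\|_{\mathcal F},\qquad H_\alpha(z)=e^{-\varepsilon z^2/2}\langle\alpha,e^{zx-x^2/2}\rangle,\qquad H_{x\alpha}=H_\alpha'+\varepsilon zH_\alpha.\tag{8}$$

Second, the kernel of $\|\cdot\|^2$ is a constant multiple of

$$\exp\Big(-\frac r2(x-y)^2-\frac{\varepsilon(x+y)^2}{4(1+\varepsilon)}\Big),\qquad r=\frac{2-\varepsilon}{2-2\varepsilon}.$$

Therefore

$$\|\alpha\|^2=\text{const}\cdot\int e^{-\kappa x^2}\big(e^{-r(\cdot)^2}*\alpha\big)^2dx,\qquad\frac1\kappa=\frac1\varepsilon+1-\frac1{2r}.\tag{9}$$

*Step 2: the choice of $q_0$.* Choose $q_0$ so that $e^{-r(\cdot)^2}*\nu$ has mean zero under the weight $e^{-\kappa x^2}$. By (9) and (T3),

$$\|\nu\|\le CD^{2/3}\|\nu'\|.\tag{10}$$

This choice says that $\mu$ and $q\,dx$ have the same integral against a centered Gaussian whose width is of order $L=D^{2/3}$. In particular $q_0\le C$. Since $q$ is concave, also $q_0\ge c\,\mu([-2L,2L])/L$. By Lemma 1,

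$$cLD/R^2\le\int_{-L}^L\rho\le2\mu([-2L,2L])+e^{-L}.$$

Thus $q_0\ge cD/R^2$. It follows that

$$q/q_0=1+b_1x+b_2x^2,\qquad|b_1|\le C/D,\qquad|b_2|\le C/D^2.$$

In particular $q>0$ for $|x|\le cD$.

*Step 3: two estimates.* Let $\alpha$ be $x^j\nu$ or $x^j\nu'$ with $j\le2$. Then $|\tilde\alpha|\le R^C(1+|z|)^C$. Fix a small constant $\delta>0$ and consider the box

$$|s|\le\delta D,\qquad|\omega|\le\delta D^{1/3}.$$

Outside the box, $\varepsilon s^2+(1-\varepsilon)\omega^2\ge\delta^2D^{2/3}/2$. So the outside contributes only $\mathfrak e$ to the integrals for $\|\alpha\|^2$, $\|zH_\alpha\|^2_{\mathcal F}$ and $E(\alpha,\alpha)$. Inside the box, $\cos(2\varepsilon s\omega)\ge1/2$ and $|z|\le2\delta D$. By (7), (8) and (T2),

$$E(\alpha,\alpha)\ge\tfrac12\|\alpha\|^2-\mathfrak e,\qquad\|x\alpha\|\le2\|zH_\alpha\|_{\mathcal F}\le4\delta D\|\alpha\|+\mathfrak e.\tag{11}$$

*Step 4: using stability.* Set

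$$\Psi=\big[(q\varphi u)'+q'\varphi u\big]/q_0.$$

Then $q\Psi=(q^2\varphi u)'/q_0$, so $\int\Psi q\,dx=0$. Since $u$ vanishes on the atoms,

$$\langle\nu,\Psi\rangle=\int\Psi\,d\mu=\int\frac q{q_0}\,\varphi u'\,d\mu\ge-\mathfrak e.$$

Indeed, the integrand is negative only at unstable atoms, which have mass $\vartheta$, or where $q<0$, and there $\varphi\le e^{-cD^{2/3}}$.

Integration by parts turns this inequality into

$$E(\nu',\nu')\le-E\big((b_1x+b_2x^2)\nu',\nu'\big)+E\big((b_1+2b_2x)\nu,\nu'\big)+\mathfrak e.$$

By (7), (10) and (11),

$$\tfrac12\|\nu'\|^2\le C(\delta+D^{-1/3})\|\nu'\|^2+\mathfrak e,$$

where the displayed $C$ does not depend on $\delta$. For $\delta$ small and $R$ large, we conclude that $\|\nu'\|\le\mathfrak e$. By (10), $\|\nu\|\le\mathfrak e$. Evaluating $H_\nu$ at $i\omega$ and using (T2) gives

$$\Big|\int e^{i\omega x}G(x)\,d\nu\Big|\le e^{\omega^2/2-cD^{2/3}}.\tag{12}$$

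*Step 5: a band-limited minorant*, in the manner of Beurling and Selberg [17]. Fix an even Schwartz function $\beta$ with compact Fourier support, $\beta\le0$ outside $[-1,1]$, and $\int\beta>0$. For example, take $(1-x^2)S(\Omega x)^2$, where $S\ne0$ is a real, even, band-limited Schwartz function and $\Omega$ is large.

Let $h=C_2D^{-1/3}$. The frequencies of $\beta(x/h)$ are at most $C/h$. For $C_2$ large, (12) therefore gives $|\int\beta(x/h)G\,d\nu|\le\mathfrak e$. Also

$$\int\beta(x/h)\,Gq\,dx=hq_0\int\beta(x)G(hx)(1+b_2h^2x^2)\,dx\ge chq_0\ge R^{-C}.$$

If $[-h,h]$ contained no stable atom, we would have $\int\beta(x/h)G\,d\mu\le C\vartheta$. These three estimates are incompatible. □

Return to the original coordinates. Let $\xi_1<\dots<\xi_M$ be the stable atoms, and put $\xi_0=y_-$ and $\xi_{M+1}=y_+$. Then

$$\sum_{j=0}^M(\xi_{j+1}-\xi_j)^2\le CR^{2/3}.\tag{13}$$

To see this, take a gap of length $h$ and midpoint $t$. Throughout the gap, $D\le2D(t)$. If $D(t)\ge R^{1/3}$, Lemma 2 gives $h^2\le C\int_{\rm gap}D^{-1/3}$, and these integrals sum to at most $CR^{2/3}$. The other gaps have total length at most $4R^{1/3}$.

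By Cauchy–Schwarz and Lemma 1, (13) gives $M+1\ge cR^{4/3}$. Since $N\ge M$, this is the lower bound in Proposition 1.

### 3.4. The upper bound

For a finite real multiset $\boldsymbol a$, listed in increasing order, let $\mathcal V_{\boldsymbol a}\subset\mathcal H$ be spanned by the functions $\partial_a^iG(a-\cdot)$. Here $a\in\boldsymbol a$, and $i$ is less than the multiplicity of $a$. A function is orthogonal to $\mathcal V_{\boldsymbol a}$ exactly when it vanishes on $\boldsymbol a$ with multiplicities.

The next estimate depends on the multisets only through their Euclidean distance. In particular, it requires no separation between their points.

**Lemma 3** (Angles between Gaussian spans)**.** *Let $\boldsymbol a$ and $\boldsymbol b$ have the same size. The projection onto $\mathcal V_{\boldsymbol b}$ of any unit vector of $\mathcal V_{\boldsymbol a}$ has norm at least $\exp(-|\boldsymbol a-\boldsymbol b|^2/2)$.*

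*Proof.* The spans vary continuously with the multisets, as one sees from a basis of divided differences. So we may assume that each multiset has distinct entries.

Put $\Delta(\boldsymbol a,\boldsymbol b)=\det[G(a_i-b_j)]$, $\mathcal L=\log\Delta$ and $J_{il}=\partial_{a_i}\partial_{b_l}\mathcal L$. We claim that $J$ is doubly stochastic.

The Desnanot–Jacobi identity gives $\Delta^2J_{il}=\Delta^+\Delta^-$. Here $\Delta^-$ is obtained by deleting row $i$ and column $l$. The determinant $\Delta^+$ is obtained by inserting their derivatives immediately after them. By (T1) and a limit, both are nonnegative, so $J_{il}\ge0$.

The identity $G(a-b-s)=G(a-b)e^{s(a-b)-s^2/2}$ gives

$$\sum_l\partial_{b_l}\mathcal L=\sum_i a_i-\sum_l b_l.$$

Thus the rows of $J$ sum to one. By symmetry, so do its columns.

With $\boldsymbol d=\boldsymbol b-\boldsymbol a$, it follows that

$$\mathcal L(\boldsymbol a,\boldsymbol a)+\mathcal L(\boldsymbol b,\boldsymbol b)-2\mathcal L(\boldsymbol a,\boldsymbol b)=\int_0^1\!\!\int_0^1\boldsymbol d^{T}J(\boldsymbol a+s\boldsymbol d,\boldsymbol a+t\boldsymbol d)\,\boldsymbol d\,ds\,dt\le|\boldsymbol d|^2.$$

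The product of the cosines of the principal angles between the two spans equals $\Delta(\boldsymbol a,\boldsymbol b)/\sqrt{\Delta(\boldsymbol a,\boldsymbol a)\Delta(\boldsymbol b,\boldsymbol b)}$. It is therefore at least $e^{-|\boldsymbol d|^2/2}$. The smallest cosine is at least this product. □

Stability enters the upper bound through interlacing. Counting multiplicities, $u$ has zeros

$$z_1\le\dots\le z_{2M-1},\qquad z_{2j-1}=\xi_j.\tag{14}$$

If $u$ vanishes inside $(\xi_j,\xi_{j+1})$, take such a zero as $z_{2j}$. If $u>0$ on that interval, stability forces $u'(\xi_{j+1})=0$, and we take $z_{2j}=\xi_{j+1}$. If $u<0$ there, we likewise take $z_{2j}=\xi_j$. An atom chosen from both sides is a multiple zero at which $u$ changes sign, so its multiplicity is at least three.

**Lemma 4** (Test function)**.** *Let $O$ be a set of at most two stable atoms. Let $\boldsymbol s$ consist of $0$ and two copies of each stable atom outside $O$. Let $\boldsymbol z$ be a multiset of zeros of $u$ in $[y_-,y_+]$, with one more element than $\boldsymbol s$, obtained from (14) by adding or deleting at most three elements. Then there is a unit vector $\psi\in\mathcal H$, vanishing on $\boldsymbol s$, such that*

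$$\vartheta+\sum_{\xi\in O}|\psi'(\xi)|\ge\exp(-C_3R^{2/3}),$$

*where $C_3$ is an absolute constant.*

*Proof.* By a dimension count, there is a unit vector $\psi\in\mathcal V_{\boldsymbol z}$ orthogonal to $\mathcal V_{\boldsymbol s}$. By (T1), its real zeros are exactly $\boldsymbol s$, with the given multiplicities. Hence $x\psi(x)$ has constant sign.

We have $u=G*(\mu'+\tau x/\sqrt{2\pi})$, and $u$ vanishes on $\boldsymbol z$. So the distribution $\mu'+\tau x/\sqrt{2\pi}$ annihilates $\mathcal V_{\boldsymbol z}$. Using $|\psi'|\le1$ at the unstable atoms, we get

$$\frac\tau{\sqrt{2\pi}}\int|x\psi(x)|\,dx=\Big|\int\psi'\,d\mu\Big|\le\vartheta+\sum_{\xi\in O}|\psi'(\xi)|.\tag{15}$$

It suffices to show that $|\psi(y)|\ge e^{-CR^{2/3}}$ whenever $R^{1/3}\le y-y_+\le R^{1/3}+1$.

Let $\boldsymbol b=\boldsymbol s\cup\{y\}$, and let $e$ be a unit vector of $\mathcal V_{\boldsymbol b}$ orthogonal to $\mathcal V_{\boldsymbol s}$. The projection of $\psi$ onto $\mathcal V_{\boldsymbol b}$ is $\langle\psi,e\rangle e$. By Lemma 3,

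$$|\psi(y)|=|\langle\psi,e\rangle|\,|e(y)|\ge e^{-|\boldsymbol z-\boldsymbol b|^2/2}\,|e(y)|.\tag{16}$$

The counting functions of $\boldsymbol z$ and $\boldsymbol b$ differ by a bounded amount from that of $(\xi_1,\xi_1,\dots,\xi_M,\xi_M)$. So the $i$-th elements of $\boldsymbol z$ and $\boldsymbol b$ lie in a union of boundedly many consecutive gaps of $y_-,\xi_1,\dots,\xi_M,y$. Each gap serves for boundedly many $i$. By (13), $|\boldsymbol z-\boldsymbol b|^2\le CR^{2/3}$.

It remains to bound $|e(y)|$ from below. Every $\chi\in\mathcal H$ vanishing on $\boldsymbol s$ satisfies $|\chi(y)|=|\langle\chi,e\rangle e(y)|\le\|\chi\|_{\mathcal H}|e(y)|$. We take

$$\chi(z)=z\,(z-\xi_M)\,u(z)\,\Theta(z)\,e^{-z^2/R^2},\qquad\Theta(z)=\prod_{j<M}\frac{z-\xi_j}{z-z_{2j}}.$$

By (14), $\chi$ is entire and vanishes on $\boldsymbol s$.

The zeros and poles of $\Theta$ interlace. After cancelling common factors, $\Theta=1+\sum_jr_j/(z-z_{2j})$ with $r_j\ge0$ and $\sum_jr_j=\sum_j(z_{2j}-\xi_j)\le CR$. Thus $|\Theta|\le CR$ for $|\operatorname{Im}z|\ge1$. By (5),

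$$|u\Theta|\le CR(1+|z|)\,e^{(\operatorname{Im}z)^2/2}$$

in that region. The bound extends to the strip $|\operatorname{Im}z|\le1$ by the maximum principle, applied to the bounded function $u\Theta/(z+2i)$. The norm formula in (T2) now gives $\|\chi\|_{\mathcal H}\le R^C$.

Finally, $\Theta(y)\ge1$ and $u(y)\ge\tau y-R^{1/3}e^{-R^{2/3}/2}\ge cR^{-2}$. Hence $|\chi(y)|\ge R^{-C}$ and $|e(y)|\ge R^{-C}$. Insert this into (16), then into (15). □

*End of the proof of Proposition 1.* Take $K_0=C_3+1$, so that $\vartheta\le\frac12\exp(-C_3R^{2/3})$.

First, $N\le2M+1$. Otherwise $u$ has at least $2M+2$ zeros in $[y_-,y_+]$, and three of them can be added to (14). Lemma 4 with $O=\emptyset$ then contradicts the bound on $\vartheta$.

Next, let an interval of length $\ell=R^{1/3}$ contain $j\ge3$ stable atoms. Let $O$ consist of two of them, and delete one element from (14). The function $\psi$ of Lemma 4 has at least $2j-4$ zeros in the interval.

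On the disc of radius $5\ell$ about the midpoint, $|\psi|\le e^{25\ell^2}$ by (T2). On the concentric disc of radius $\ell$, the Blaschke factor of each such zero has modulus at most $1/2$. Cauchy's estimate gives $|\psi'|\le Ce^{25\ell^2}4^{-j}$ on the interval. Comparison with Lemma 4 yields $j\le CR^{2/3}$.

The support is covered by $CR^{2/3}$ such intervals. So $M\le CR^{4/3}$, and hence $N\le CR^{4/3}$. The width in (6) was established in Lemma 1. □

### 3.5. Balanced mixture: the number of solutions

Let the clusters have equal sizes. The *occupation pattern* of $\tilde Y$ lists the number of clusters at each occupied position, from left to right. It is unchanged by relabeling the clusters.

**Theorem 3.** *For all but countably many $\lambda\ge\lambda_0$, there is $k_0(\lambda)$ with the following property. For $k\ge k_0(\lambda)$ equal clusters with parameter $\lambda$, the number of occupation patterns of local minima lies between $k^{c\lambda^{2/3}}$ and $k^{C\lambda^{2/3}}$. Some local minima are not global.*

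*Proof.* By Theorem 2, a pattern has at most $C\lambda^{2/3}$ entries. This gives the upper bound.

For the lower bound, consider

$$\mathcal E(\mu)=\lambda^{-1}\int x^2d\mu+\log Z(\mu)$$

over all probability measures on $\mathbb R$. It is lower semicontinuous, and coercive because $Z\ge c(1+\int x^2d\mu)^{-1/2}$. So it has a minimizer.

The minimum value is concave in $1/\lambda$, hence differentiable outside a countable set. At a point of differentiability, all minimizers have the same second moment, and therefore the same $Z$. Since $Z$ is strictly convex, the minimizer $\mu_*$ is then unique. It is centered, because centering does not increase $\mathcal E$.

With $\tau=Z(\mu_*)/\lambda$, the first variation shows that $\mu_*$ is carried by the global minima of $\tau x^2/2+G*\mu_*$. This function is analytic and tends to infinity. So $\mu_*=\sum_{j=1}^Mw_j^*\delta_{x_j}$ is critical, with all atoms stable. Proposition 1 gives $M\ge c\lambda^{2/3}$. Let $u_*$ be the function $u$ of $\mu_*$. Choose disjoint intervals $I_j=[x_j-\delta,x_j+\delta]$ with $u_*(x_j-\delta)<0<u_*(x_j+\delta)$.

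Let $\hat{\mathcal C}=\lambda^{-1}\int x^2d\mu+\log(Z-1/n)$, where $\mu$ is no longer required to be centered. Up to a constant, $\hat{\mathcal C}$ is $\mathcal C$ plus $\lambda^{-1}$ times the squared mean. Its local minima are therefore centered local minima of $\mathcal C$.

Given $k_1+\dots+k_M=k$, minimize $\hat{\mathcal C}$ subject to a prescribed group of $k_j$ clusters lying in $I_j$ for each $j$. Suppose $k\to\infty$ and $k_j/k\to w_j^*$. Compare with the configuration that places group $j$ at $x_j$. By uniqueness of $\mu_*$, the constrained minimizers converge weakly to $\mu_*$. Their functions $u$ then converge to $u_*$ locally uniformly. The derivative of $\hat{\mathcal C}$ is given by the formula in (1), so eventually no cluster sits at an endpoint of its interval.

Consequently there is $\delta'>0$ such that, for large $k$, every vector $(k_j)$ with $\max_j|k_j/k-w_j^*|\le\delta'$ yields an unconstrained local minimum. There are at least $c(\lambda)k^{M-1}$ such vectors. Each is obtained by summing consecutive entries of a pattern of length at most $C\lambda$. So each pattern accounts for at most $C(\lambda)$ vectors. This proves the lower bound.

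Finally, let $(k_j/k)$ tend to a vector other than $(w_j^*)$, at distance less than $\delta'$ from it. Every limit of the resulting local minima differs from $\mu_*$. Their values of $\hat{\mathcal C}$ therefore stay bounded away from $\mathcal E(\mu_*)$, which is the limiting value when $k_j/k\to w_j^*$. These local minima are not global. □

## 4. CONCLUDING REMARKS

On a line, the merging seen in [1] cannot be avoided for many equidistant clusters. For equal sizes, neither normalization can separate them all unless $\lambda$ is at least of order $k$. In the range of Theorem 2, reaching a different local minimum changes the number of visible groups by at most a constant factor. That number is of order $\lambda^{2/3}$, however many clusters the data contain.

Several cases remain open. When some cluster has weight above $\exp(-K\lambda^{1/3})$, we prove only the bound $O(\lambda)$, and we do not know whether it is attained. RMNS with unequal sizes is not covered, so our results do not contradict the unbalanced three-cluster example of [1]. The upper bound uses the ordering of the line, and the local minima of planar embeddings will need a different argument.
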